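# Re-weighting Can Replace Re-labeling in Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reductions that find an optimal fair classifier train on altered labels. Re-weighting methods leave the labels intact, but have lacked a comparable guarantee. We show that the two approaches are equally powerful whenever the labels are noisy and the hypothesis class is closed under renaming of labels. Every cost-sensitive objective then agrees, uniformly over the class, with a non-negative re-weighting of the original data. The weights can be found by a black-box learner that never sees an altered label.

For binary labels with noise at least $\gamma$ and a class of VC dimension $d$, re-weighting alone finds an $\epsilon$-optimal fair classifier from $O(d/(\gamma\epsilon^2))$ examples and $O(\log(1/\gamma)/\epsilon^2)$ training runs. We prove matching lower bounds for both quantities. We also determine the role of each assumption. A symmetry group on the labels suffices if and only if it is 2-transitive. Without noise, the cost of keeping the labels is, up to sampling error, the largest average margin of a vote that is never wrong.

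## 1 Introduction

A classifier trained on historical decisions can reproduce their unfairness. Practitioners who want to prevent this often have a working learning algorithm that they cannot redesign. What they control is the data they give it.

One family of methods changes the labels. The reduction of Agarwal et al. (2018) turns fairness constraints into a sequence of cost-sensitive problems and finds the most accurate fair mixture of classifiers in the learner's class. These problems may reward the learner for contradicting a recorded label, which amounts to flipping that label or giving it negative weight.

Jiang and Nachum (2019) object that this can be viewed as training on falsified records (see Barocas and Selbst, 2016). They propose to change only the weights of the examples. Their method works well in experiments, but its guarantees assume known bias coefficients and a well-specified class. Maheshwari and Perrot (2023) later showed that negative weights are sometimes necessary when weights are assigned group by group. This leaves a basic question: *what is lost by never changing a label?*

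In this paper we answer that question for black-box empirical risk minimization.

- **Simulation.** With noisy labels and a symmetric class, re-weighting reproduces every re-labeled objective, for any number of labels (Theorem 1). In the binary case, after a one-time preparation, each re-labeled training run costs exactly one re-weighted run (Corollary 1).
- **Optimal fairness.** Re-weighting attains the best trade-off between fairness and accuracy available in the class (Theorem 2). The class may be misspecified, groups may overlap, and the protected attribute need not be available at prediction time.
- **Optimal cost.** The number of training runs cannot be improved. Neither can the number of examples, unless exponentially many runs are allowed (Theorem 3).
- **The assumptions.** We identify exactly which symmetries suffice (Theorem 4), and what is lost on an arbitrary dataset with no noise assumption (Theorem 5).

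The idea is to replace an example whose label we would like to change by a weighted set of examples that really carry the desired label. Asking whether the substitutes can be told apart from the originals is a classification problem *on the genuine labels*. The learner can therefore test the substitution itself.

## 2 Background

### 2.1 Weighted and Re-labeled Training

Let $z_i=(x_i,a_i,y_i)$, $i\in[n]$, be independent draws from a distribution $\mathcal D$. Here $x_i\in\mathcal X$ is the classifier's input, $a_i$ is a protected attribute, and $y_i$ lies in a set $\mathcal Y$ of $k\ge2$ labels. Write $y_{\rm bias}(j|x)=\Pr[y=j\mid x]$ and $I_j=\{i:y_i=j\}$.

Let $\mathcal H$ be a class of maps $\mathcal X\to\mathcal Y$. We assume that the family
$$\mathcal B=\{h^{-1}(j):h\in\mathcal H,\ j\in\mathcal Y\}$$
has VC dimension at most $d$, where $d\ge1$, and we make the usual measurability assumptions.

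A *weighting* is a vector $w\in[0,\infty)^n$. A *re-labeling* is an array $t\in[0,1]^{n\times k}$, in which $t_{ij}$ is the reward for predicting $j$ on example $i$. Their objectives are
$$\mathrm{Acc}_w(h)=\frac1n\sum_i w_i\mathbf 1[h(x_i)=y_i],\qquad \mathrm{Acc}_t(h)=\frac1n\sum_i t_{i,h(x_i)}.$$
After shifting and scaling, re-labelings include flipped labels, soft labels, negative weights and arbitrary costs. We also write
$$\mathrm{mass}_j(w,B)=\frac1n\sum_{i\in I_j}w_i\mathbf 1[x_i\in B].$$

The *learner* $\mathsf L$ takes a weighting and returns a maximizer of $\mathrm{Acc}_w$ over $\mathcal H$. A *re-weighting procedure* sees the sample, calls $\mathsf L$ adaptively, and may evaluate the returned classifiers anywhere. It may be randomized and may know the numerical parameters of the problem. It has no other access to $\mathcal H$.

For binary labels we take $\mathcal Y=\{\pm1\}$ and write $\langle s,h\rangle=\frac1n\sum_i s_ih(x_i)$. Products of vectors are coordinatewise, so $\mathsf L(w)$ maximizes $\langle wy,h\rangle$. A randomized binary classifier is identified with its mean prediction in $[-1,1]$.

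### 2.2 Notions of Fairness

A *constraint* is a known function $c_m(z,j)\in[-1,1]$. For a distribution $Q$ over $\mathcal H$, let $c_m(Q)=\mathbb E_{z\sim\mathcal D,h\sim Q}\,c_m(z,h(x))$, and let $\mathrm{err}(Q)$ be its error on the observed labels. Given $K\ge1$ jointly feasible constraints, the benchmark is
$$\mathrm{OPT}=\inf\{\mathrm{err}(Q):c_m(Q)\le0\text{ for all }m\in[K]\}.$$

Demographic parity for a group $\mathcal G$ is the pair of constraints $\pm\mathbf 1[j=1](\mathbf 1[a\in\mathcal G]-\Pr[a\in\mathcal G])$. Equal opportunity and equalized odds have the same form within each label. Unknown group proportions may be replaced by estimates, since our proof tolerates uniform errors of order $\epsilon$ in the constraints.

When $a$ is a uniform sign, the *parity gap* $\Pr[h=1|a=1]-\Pr[h=1|a=-1]$ equals $\mathbb E[ah]$.

## 3 Modeling When Re-weighting Can Succeed

The weights of Jiang and Nachum depend only on $(a,y)$. Such weights cannot attain OPT in general.

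**Example.** Let $y$ be a uniform sign, let $b$ be an independent sign of mean $1/2$, and set $a=by$. Given $(y,b)$, let the features $x^{(1)},x^{(2)}$ be independent signs with means $0.8y$ and $0.2(2-b)y$. Take $\mathcal H=\{\pm x^{(1)},\pm x^{(2)}\}$.

The classifier $x^{(1)}$ is the most accurate in every cell $(a,y)$. It is therefore the population optimum under every non-zero weighting of these cells. Its parity gap is $0.4$, and the only fair mixture of $\pm x^{(1)}$ has error $0.5$. Yet $x^{(2)}$ is exactly fair and has error $0.35$.

We will weight individual examples, under two assumptions.

**Assumption 1 (Symmetry).** There is a 2-transitive group $\Gamma$ of permutations of $\mathcal Y$ such that $\pi\circ h\in\mathcal H$ for all $\pi\in\Gamma$ and $h\in\mathcal H$.

A group is *2-transitive* if it can send any ordered pair of distinct labels to any other. For binary labels, the assumption says that $\mathcal H$ is closed under negation. The usual classes of linear models, trees and neural networks are closed under all permutations of the labels.

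**Assumption 2 (Noise).** For some $\gamma\in(0,1/k]$ and $\zeta\ge0$, we have $\Pr_x[\min_j y_{\rm bias}(j|x)<\gamma]\le\zeta$.

No smoothness or model for $y_{\rm bias}$ is required. If every label has positive probability at almost every $x$, then for each $\zeta>0$ the assumption holds with some $\gamma>0$.

Symmetry has the following consequence. If the learner cannot beat chance on balanced weights, then the weighted label classes look alike to all of $\mathcal H$.

**Proposition 1.** *Suppose that Assumption 1 holds. Let $v$ be a weighting with $\mathrm{mass}_j(v,\mathcal X)=\tau$ for every $j$, and with $\mathrm{Acc}_v(h)\le\tau+\Delta$ for every $h\in\mathcal H$. Then, for all labels $j,l$ and all $B\in\mathcal B$,*
$$|\mathrm{mass}_j(v,B)-\mathrm{mass}_l(v,B)|\le(k-1)\Delta.$$

The proof is in Appendix B.

## 4 Learning Without Changing Labels

### 4.1 Determining the Weights

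Suppose that we would like to give a different label to some weighted examples from $I_l$. Algorithm 1 holds their weights fixed and adjusts the weights in every other label class until the learner cannot beat chance. For two labels, it is a capped version of the adversarial balancing iteration of Ozery-Flato et al. (2018), with the label in the role of the treatment.

> **Algorithm 1:** $\mathrm{Match}(l,s)$
>
> **Inputs:** a label $l$, a vector $s\in[0,1]^n$ supported on $I_l$, and a number of rounds $T$.
>
> 1. Let $\tau=\frac1n\sum_i s_i$. If $\tau=0$, return $0$.
> 2. Let $\eta=\sqrt{8\log(4/\gamma)/T}$. For each $j\ne l$, let $p_j$ be uniform on $I_j$.
> 3. For $r=1,\dots,T$:
>    - Set $v^r_i=s_i$ for $i\in I_l$, and $v^r_i=n\tau p_j(i)$ for $i\in I_j$, $j\neq l$.
>    - Let $h_r=\mathsf L(v^r)$.
>    - For each $j\ne l$, multiply $p_j(i)$ by $e^{-\eta\mathbf 1[h_r(x_i)=j]}$ and normalize. Then project $p_j$, in KL-divergence, onto the distributions with all entries at most $4/(\tau\gamma n)$.
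> 4. Return the $v^r$ for which $\mathrm{Acc}_{v^r}(h_r)$ is smallest.

Fix $\epsilon,\delta\in(0,1)$ and a sufficiently large absolute constant $C$. We use the conditions
$$\zeta\le\frac{\epsilon}{3k^4},\qquad n\ge Ck^8\,\frac{d+\log(k/\delta)}{\gamma\epsilon^2},\qquad T=\left\lceil\frac{5k^8\log(4/\gamma)}{\epsilon^2}\right\rceil.\tag{1}$$
We have not optimized the dependence on $k$.

**Lemma 1.** *Suppose that Assumption 2 and (1) hold. With probability at least $1-\delta$, the following is true for all $l$ and $s$. Algorithm 1 is well defined, and when $\tau>0$,*
$$\frac1T\sum_{r=1}^T\mathrm{Acc}_{v^r}(h_r)\le\tau+\Delta,\qquad \Delta:=\frac{(k-1)\epsilon}{k^4}.$$
*This remains true if arbitrary members of $\mathcal H$ are used in place of the learner's answers.*

The proof is in Appendix B. We can now state the main result.

**Theorem 1 (Simulation).** *Suppose that Assumptions 1 and 2 and conditions (1) hold. With probability at least $1-\delta$ over the sample, the following is true simultaneously for all re-labelings $t$. Using at most $k(k-1)T$ calls, a re-weighting procedure finds $w\in[0,4k/\gamma]^n$ such that*
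$$\sup_{h\in\mathcal H}|\mathrm{Acc}_w(h)-\mathrm{Acc}_t(h)|\le\epsilon.\tag{2}$$
*More precisely, for every label $j$ and every $B\in\mathcal B\cup\{\mathcal X\}$,*
$$\Big|\mathrm{mass}_j(w,B)-\frac1n\sum_{i=1}^n t_{ij}\mathbf 1[x_i\in B]\Big|\le\frac\epsilon k.\tag{3}$$

*Proof.* For $l\ne j$, let $v^{lj}$ be the output of $\mathrm{Match}(l,s)$ with $s_i=t_{ij}\mathbf 1[y_i=l]$. This weighting gives every label the same mass $\tau$. By Lemma 1 and the optimality of $\mathsf L$, no classifier in $\mathcal H$ has weighted accuracy above $\tau+\Delta$. Proposition 1 then gives
$$\Big|\mathrm{mass}_j(v^{lj},B)-\frac1n\sum_{i\in I_l}t_{ij}\mathbf 1[x_i\in B]\Big|\le(k-1)\Delta$$
for $B\in\mathcal B$. For $B=\mathcal X$ the difference is zero.

For $i\in I_j$, set $w_i=t_{ij}+\sum_{l\ne j}v^{lj}_i$. The projection step ensures that $w_i\le1+4(k-1)/\gamma\le 4k/\gamma$. Summing the last display over $l\ne j$ proves (3), because $(k-1)^2\Delta\le\epsilon/k$. Taking $B=h^{-1}(j)$ and summing over $j$ proves (2). ∎

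One further call, $\mathsf L(w)$, returns a $2\epsilon$-optimal classifier for $t$. The theorem holds for all $t$ at once, so $t$ may depend on the sample, the protected attributes and earlier answers. Thus any algorithm that uses an approximate cost-sensitive learner on this sample can be run without changing a label.

### 4.2 Training an Optimal Fair Classifier

For binary labels, the cost of Theorem 1 needs to be paid only once.

**Corollary 1.** *Let $k=2$. On the event of Theorem 1, after $2T$ preparatory calls, every re-labeling can be optimized to within $2\epsilon$ by one call to $\mathsf L$.*

*Proof.* Apply Theorem 1 to the re-labeling $\mathbf 1[j\ne y_i]$, and add $1$ to every weight. The result $w^\circ$ satisfies $w^\circ_i\ge1$ and $|\mathrm{Acc}_{w^\circ}(h)-1|\le\epsilon$ for all $h\in\mathcal H$. Given $t$, set
$$w_i=w^\circ_i+t_{i,y_i}-t_{i,-y_i}\ge0.$$
Then $\mathrm{Acc}_w(h)=\mathrm{Acc}_{w^\circ}(h)+\mathrm{Acc}_t(h)-\frac1n\sum_it_{i,-y_i}$. This is within $\epsilon$ of $\mathrm{Acc}_t(h)$ plus a constant. ∎

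**Theorem 2 (Optimal fair classification).** *There are absolute constants $c,C>0$ with the following property. Let $k=2$, let Assumptions 1 and 2 hold with $\zeta\le c\epsilon$, and suppose that*
$$n\ge C\left(\frac{d+\log(1/\delta)}{\gamma\epsilon^2}+\frac{\log(K+1)}{\epsilon^2}\right).$$
*There is a re-weighting procedure that makes at most $C\epsilon^{-2}\log((K+1)/\gamma)$ calls and outputs a uniform mixture $Q$ of some of the returned classifiers. With probability at least $1-\delta$,*
$$\mathrm{err}(Q)\le\mathrm{OPT}+\epsilon\qquad\text{and}\qquad c_m(Q)\le\epsilon\quad\text{for all }m\in[K].$$

The proof is in Appendix C. It also applies to any fixed $k>2$ if Theorem 1 is used in each round, giving $O(\epsilon^{-4}\log(K+1)\log(1/\gamma))$ calls.

### 4.3 Extension to Other Learners

**Other losses.** The weights of Theorem 1 can be passed to a different learner. Let $\ell(f(x),j)\in[0,1]$ be a loss whose level sets $\{x:\ell(f(x),j)>u\}$ lie in $\mathcal B\cup\{\emptyset,\mathcal X\}$. Integrating (3) over $u$ gives
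$$\Big|\frac1n\sum_iw_i\,\ell(f(x_i),y_i)-\frac1n\sum_{i,j}t_{ij}\,\ell(f(x_i),j)\Big|\le\epsilon.$$
For example, weights computed with halfspaces work for logistic regression with bounded scores, after scaling the loss.

**Learners that do not accept weights.** It is enough to delete examples. Following Zadrozny et al. (2003), keep example $i$ independently with probability $\gamma w_i/(4k)$, and regard each survivor as having weight $4k/\gamma$. In expectation, at most $\gamma n/(4k)$ examples of each label survive. Symmetrization and Fact 1 in Appendix A show that the expected additional error in (3), uniformly over $B$, is $O(\sqrt{kd/(\gamma n)})$.

**Weak learners.** A much weaker guarantee than exact optimization also transfers from genuine labels to arbitrary ones.

**Proposition 2.** *Let $k=2$, and let $\mathcal H_0$ be a benchmark class closed under negation. Replace $\mathsf L$ by any map into $\mathcal H$ such that, for weightings of mean at most $3$,*
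$$\max_{h\in\mathcal H_0}\langle wy,h\rangle\ge\alpha_0\quad\Longrightarrow\quad\langle wy,\mathsf L(w)\rangle\ge\alpha.$$
*Under the hypotheses of Theorem 1 with $\epsilon=\alpha$, the following holds with probability at least $1-\delta$. Any $R$ adaptively chosen vectors $s\in[-1,1]^n$ with $\max_{h\in\mathcal H_0}\langle s,h\rangle\ge\alpha_0$ can each be answered by some $g\in\mathcal H$ with $\langle s,g\rangle\ge\alpha/2$. The total number of calls is at most $2(R+T)$.*

The proof is in Appendix C.

## 5 Theoretical Analysis

We now show that the costs above are necessary, and we examine the two assumptions. Proofs are in Appendices D–G. An *instance* consists of a distribution, a class and an exact learner for that class.

The lower bounds already hold for demographic parity between two equally large groups. Say that a procedure *succeeds* if its output has absolute parity gap at most $\epsilon$ and error at most $\mathrm{OPT}+\epsilon$. The output may be any randomized function of $x$, so boosting and post-processing are allowed.

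**Theorem 3 (Optimality of the rates).** *There is an absolute constant $c>0$ such that the following holds for all $\epsilon,\gamma\in(0,c)$. In each case below, every re-weighting procedure fails with probability at least $3/4$ on some binary instance that satisfies Assumptions 1 and 2 with $\zeta=0$.*

*(a) The procedure makes at most $c\log(1/\gamma)/\epsilon^2$ calls. The sample size $n$ is arbitrary, and the VC dimension of the instance is bounded by a fixed polynomial in $1/\epsilon$ and $\log(1/\gamma)$.*

*(b) For some $d\ge1/c$, the procedure uses $n\le cd/(\gamma\epsilon^2)$ examples and at most $2^{cd}$ calls. The instance has VC dimension at most $d$.*

With re-labeling, $O(d/\epsilon^2)$ examples and $O(\log(1/\epsilon))$ calls suffice for this problem, by bisection on its one Lagrange multiplier. Keeping the labels therefore costs a factor of $1/\gamma$ in data, and exponentially more calls as a function of $\log(1/\epsilon)$.

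Next, 2-transitivity is exactly the symmetry that Theorem 1 needs.

**Theorem 4 (Necessity of 2-transitivity).** *Let $\Gamma$ be a permutation group on $\mathcal Y$ that is not 2-transitive. There is $c=c(\Gamma)>0$ such that the following holds for $d\ge1/c$ and $n\ge d/c$. For every procedure making at most $2^{cd}$ calls, there is an instance such that:*

- *the class is $\Gamma$-invariant and $\mathcal B$ has VC dimension at most $d$;*
- *Assumption 2 holds with $\gamma=1/(2k)$ and $\zeta=0$;*
- *for a re-labeling in which $t_{ij}$ depends only on $(y_i,j)$, the procedure fails to achieve (2) with $\epsilon=c$, with probability at least $3/4$.*

In particular, closure under cyclic shifts of the labels suffices for two labels and for no larger number.

Finally, we remove all distributional assumptions. Fix any binary sample and a class $\mathcal H$ closed under negation. Here we allow randomized classifiers, with finitely many restrictions to the sample. For $\theta\ge0$, define
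$$\nu_\theta=\max\{\langle y,f\rangle:\ f\in\mathrm{conv}(\mathcal H),\ y_if(x_i)\ge-\theta\text{ for all }i\}.$$
By compactness, $\nu_\theta\downarrow\nu_0$ as $\theta\downarrow0$. The number $\nu_0$ is the largest average margin of a vote that may tie but is never wrong. Let $\mathrm{Rad}=\mathbb E_s\max_{h\in\mathcal H}\langle s,h\rangle$, where $s$ is a vector of uniform signs.

**Theorem 5 (The cost on an arbitrary dataset).**

*(a) Let $\theta,\epsilon\in(0,1]$. After $\lceil2\log(n+1)/(\theta\epsilon)^2\rceil$ preparatory calls, two calls suffice for any $s\in[-1,1]^n$ to find $\hat h\in\mathcal H$ with*
$$\langle s,\hat h\rangle\ge\max_{h\in\mathcal H}\langle s,h\rangle-\nu_\theta-\epsilon.$$

*(b) Suppose that the $x_i$ are distinct. There are $s\in\{\pm1\}^n$ and a randomized classifier $g$ such that $\mathsf L$ is also an exact learner for $\mathcal H\cup\{\pm g\}$, although*
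$$\max_{h\in\mathcal H}\langle s,h\rangle\le\langle s,g\rangle-\nu_0+\mathrm{Rad}.$$

Thus a loss of $\nu_0$ in correlation can be approached. No procedure that mixes the learner's answers and their negations can guarantee a loss below $\nu_0-\mathrm{Rad}$, however many calls it makes.

## 6 Related Work

**Lagrangian approach.** Agarwal et al. (2018) and Kearns et al. (2018) obtain optimal fair mixtures from cost-sensitive learners, and the outer loop in Theorem 2 follows their approach. Maheshwari and Perrot (2023, Lemma 1) give a condition under which negative weights are necessary. Their weights are constant on groups, and Theorem 2 shows that weights on individual examples avoid this obstruction.

**Re-weighting for fairness.** Kamiran and Calders (2012), Jiang and Nachum (2019) and Roh et al. (2021) assign non-negative weights by group and label. Such weights suffice for minimax group error (Diana et al., 2021), an objective that never rewards a mistake. Blum and Stangl (2020) study recovery by re-weighting under specific models of bias. Chen and Feng (2026) prove a lower bound for label-preserving weights in transfer classification, and remark that filtering noisy labels might avoid it. We know of no earlier general simulation of re-labeling by re-weighting. Unlike work on recovering unbiased labels, Theorem 2 measures error on the observed distribution.

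**Covariate balancing.** The closest algorithmic work is that of Ozery-Flato et al. (2018). They balance two samples using a classifier and exponentiated gradient updates, and bound causal estimation error in terms of the imbalance that remains. The binary case of Proposition 1 is the familiar relation between classification error and $\mathcal H$-divergence (Ben-David et al., 2007). Assumption 2 is the analogue of positivity in causal inference. Our contributions are the simulation for all adaptive re-labelings, its multiclass form, the matching lower bounds and the two characterizations.

**Boosting.** The weighting $w^\circ$ is a hard-core measure in the sense of Impagliazzo (1995), with the additional property that every weight is at least one. We use multiplicative weights (Freund and Schapire, 1997) with Bregman projections, as do Barak et al. (2009). Agnostic boosters have been built both from re-weighting (Kalai et al., 2008) and from re-labeling (Kalai and Kanade, 2009; Feldman, 2010). Our lower bounds borrow from Freund (1995) the idea of answering queries with weakly informative random classifiers. Here those answers must also be exact optimizers over a fixed class.

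## 7 Conclusion

For noisy labels and symmetric classes, a black-box learner restricted to genuine labels can approximately solve every cost-sensitive problem, including those needed for optimal fair classification. The restriction costs examples and training runs, and for binary labels we determined both costs up to constant factors.

The result also limits what unchanged labels can certify. Whoever controls the weights, or merely which examples are deleted, can reproduce any re-labeled objective, whether or not its purpose is fairness.

# Appendix

## A Standard Tools

**Fact 1** (see Boucheron et al., 2005, Section 3). The indicators of a family of VC dimension $d$ have Rademacher complexity $O(\sqrt{d/m})$ on any $m$ points. Rademacher complexity is unchanged by taking convex hulls, is subadditive under sums of classes, and does not increase under coordinatewise 1-Lipschitz maps. For a $[0,1]$-valued class of complexity at most $R$, with probability at least $1-\delta$ all empirical means over $m$ independent points are within $2R+\sqrt{\log(2/\delta)/(2m)}$ of their expectations.

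**Fact 2** (multiplicative weights). Let $\Pi$ be a closed convex set of distributions containing the uniform distribution $p^1$. Given loss vectors $\ell^r$ with entries in $[0,1]$, let $p^{r+1}$ be the KL-projection onto $\Pi$ of the distribution proportional to $p^re^{-\eta\ell^r}$. Then, for all $q\in\Pi$,
$$\frac1T\sum_{r=1}^T(p^r-q)\cdot\ell^r\le\frac{D_{\rm KL}(q\|p^1)}{\eta T}+\frac\eta8.$$

Indeed, the Pythagorean inequality and Hoeffding's lemma give
$$D_{\rm KL}(q\|p^{r+1})\le D_{\rm KL}(q\|p^r)+\eta(q-p^r)\cdot\ell^r+\eta^2/8,$$
which telescopes. For $N$ experts, no projection and losses in $[-1,1]$, a tuned step size gives average regret at most $\sqrt{2\log N/T}$.

## B Proofs of Proposition 1 and Lemma 1

*Proof of Proposition 1.* Fix $h\in\mathcal H$ and put $C_{lj}=\mathrm{mass}_l(v,h^{-1}(j))$. Each row of this matrix sums to $\tau$. For $\pi\in\Gamma$,
$$\sum_l C_{l,\pi(l)}=\mathrm{Acc}_v(\pi^{-1}\circ h)\le\tau+\Delta.$$
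Fix $l,j$ and average over the $\pi$ with $\pi(l)=j$. By 2-transitivity, for each $l'\ne l$ the label $\pi(l')$ is uniform on $\mathcal Y\setminus\{j\}$. Hence
$$C_{lj}+\frac1{k-1}\sum_{l'\ne l}(\tau-C_{l'j})\le\tau+\Delta,$$
which rearranges to $\sum_{l'\ne l}(C_{lj}-C_{l'j})\le(k-1)\Delta$. Choose $l$ to maximize $C_{lj}$. All the summands are then non-negative, so any two entries of column $j$ differ by at most $(k-1)\Delta$. ∎

*Proof of Lemma 1.*

**Step 1: every label class contains a representative subsample.** Let $\mathcal X_0=\{x:\min_jy_{\rm bias}(j|x)\ge\gamma\}$. For the analysis only, put each $i\in I_j$ with $x_i\in\mathcal X_0$ into a set $J_j$ with probability $\gamma/y_{\rm bias}(j|x_i)$, independently. Then
$$\Pr[i\in J_j\mid x_i]=\gamma\mathbf 1[x_i\in\mathcal X_0].$$
So $|J_j|$ is binomial with mean at least $\gamma n/2$. Given $J_j$, its points are independent draws from the feature distribution conditioned on $\mathcal X_0$. That distribution is within $\zeta$ of the feature distribution in total variation.

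Let $\mathcal F$ be the convex hull of the indicators of $\mathcal B$. By Fact 1, the functions $(\xi-f)_+$, for $f\in\mathcal F$ and $\xi\in[0,1]$, have Rademacher complexity $O(\sqrt{d/m})$ on $m$ points. Apply Fact 1 to the whole sample and to each $J_j$, and apply a Chernoff bound to each $|J_j|$. By (1), with probability at least $1-\delta$, for all $j,f,\xi$ we have $|J_j|\ge\gamma n/4$ and
$$\frac1n\sum_{i=1}^n(\xi-f(x_i))_+\le\frac1{|J_j|}\sum_{i\in J_j}(\xi-f(x_i))_++\beta,\qquad\beta:=\frac{2\epsilon}{3k^4}.\tag{4}$$

The existence of such subsets $J_j\subseteq I_j$ is a property of the sample alone, and we assume it from now on. It implies that the uniform distribution on $I_j$ satisfies the cap in Algorithm 1, so the algorithm is well defined.

**Step 2: a comparator for multiplicative weights.** Fix $l$, $s$ and $h_1,\dots,h_T$. Let $f_j(x)=\frac1T\sum_r\mathbf 1[h_r(x)=j]$, so that $f_j\in\mathcal F$ and $\sum_jf_j=1$.

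For $j\ne l$, choose $u\in[0,1]^{J_j}$ of mean $\tau$ by filling its coordinates in increasing order of $f_j(x_i)$. Let $\xi$ be the value of $f_j$ at the last coordinate used. Then $u_i(\xi-f_j(x_i))=(\xi-f_j(x_i))_+$ for all $i\in J_j$. The distribution $q_i=u_i/(\tau|J_j|)$ satisfies the cap. By (4) and $0\le s_i\le1$,
$$\begin{aligned}
\tau\sum_{i\in J_j}q_if_j(x_i)&=\tau\xi-\frac1{|J_j|}\sum_{i\in J_j}(\xi-f_j(x_i))_+\\
&\le\tau\xi-\frac1n\sum_is_i(\xi-f_j(x_i))+\beta\\
&=\frac1n\sum_is_if_j(x_i)+\beta.
\end{aligned}$$

**Step 3: regret.** The divergence of $q$ from the uniform distribution on $I_j$ is at most $\log(4/(\tau\gamma))$. Also, $\tau\log(4/(\tau\gamma))\le\log(4/\gamma)$ for $\tau\le1$. Fact 2, multiplied by $\tau$, bounds the average contribution of $I_j$ to $\mathrm{Acc}_{v^r}(h_r)$ by
$$\frac1n\sum_is_if_j(x_i)+\beta+\sqrt{\frac{\log(4/\gamma)}{2T}}\le\frac1n\sum_is_if_j(x_i)+\frac{\epsilon}{k^4}.$$
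The average contribution of $I_l$ is exactly $\frac1n\sum_is_if_l(x_i)$. Sum over the labels and use $\sum_jf_j=1$. ∎

## C Proofs of Theorem 2 and Proposition 2

*Proof of Theorem 2.* Put $c_0(z,j)=\mathbf 1[j\ne y]$, and let $\hat c_m$ denote empirical averages. By Fact 1 and a union bound, we may assume that $|\hat c_m(h)-c_m(h)|\le\epsilon$ for all $h\in\mathcal H$ and $0\le m\le K$, and that Corollary 1 applies.

Run multiplicative weights on $\{0,\dots,K\}$ for $R=\lceil2\log(K+1)/\epsilon^2\rceil$ rounds, with the gains defined below. In round $r$, let $p$ be the current distribution, so that $p_0>0$. Apply Corollary 1 to
$$t_{ij}=\tfrac12\Big(1-\sum_mp_mc_m(z_i,j)\Big).$$
The answer $h_r$ minimizes $\sum_mp_m\hat c_m$ to within $4\epsilon$. Comparison with feasible mixtures gives
$$V_r:=\sum_mp_m\hat c_m(h_r)\le p_0\,\mathrm{OPT}+5\epsilon.$$
Thus the computable number $o_r=\max\{0,(V_r-5\epsilon)/p_0\}$ lies in $[0,\mathrm{OPT}]$.

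Give expert $0$ the gain $\hat c_0(h_r)-o_r$, and give expert $m\ge1$ the gain $\hat c_m(h_r)$. These gains lie in $[-1,1]$, and their $p$-average is at most $5\epsilon$. By Fact 2, every expert has average gain at most $6\epsilon$. The uniform mixture of the $h_r$ therefore has error at most $\mathrm{OPT}+7\epsilon$ and constraint values at most $7\epsilon$. We used $2T+R$ calls. Rescale $\epsilon$ and $\delta$. ∎

*Proof of Proposition 2.* Maintain two copies of Algorithm 1, one for each $l\in\{\pm1\}$, whose input vector is the indicator of $I_l$. Let $w^\circ$ be the sum of their current weightings. It has mean $2$ and all entries at least $1$.

Given $s$, call the learner on $w^\circ+sy$ and $w^\circ-sy$. Both are non-negative and have mean at most $3$. If $h\in\mathcal H_0$ has $\langle s,h\rangle\ge\alpha_0$, then
$$\langle w^\circ y+s,h\rangle+\langle w^\circ y-s,-h\rangle\ge2\alpha_0.$$
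So for some sign $\sigma$, the corresponding answer $g$ satisfies $\langle w^\circ y+\sigma s,g\rangle\ge\alpha$. If $\langle s,\sigma g\rangle\ge\alpha/2$, output $\sigma g$. Otherwise $\langle w^\circ y,g\rangle>\alpha/2$. In that case, use $g$ as the next $h_r$ in both copies and try again.

We have $\langle w^\circ y,g\rangle=2\mathrm{Acc}_{w^\circ}(g)-2$. By Lemma 1, the average of this quantity over $T$ updates would be at most $4\Delta=\alpha/4$. Hence fewer than $T$ updates occur in total. ∎

## D Tools for the Lower Bounds

**Random domains.** Each construction specifies a law $\mu$ for $(\Theta,a,y)$, where the *type* $\Theta$ takes finitely many values. Let $\mathcal X=[N]$, and give each point an independent type $\Theta(x)$ drawn from $\mu$. The distribution $\mathcal D$ draws $(\Theta,a,y)\sim\mu$ and then a uniform point of that type. A function of the type defines a classifier on $\mathcal X$, with exactly the error and parity gap that it has under $\mu$.

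We let $N\to\infty$ with everything else fixed. All types occur with probability $1-o(1)$, and $\max_x|N\mathcal D(x)-1|\to0$ in probability. Up to $o(1)$ in total variation, we may therefore assume that:

- the $x_i$ are distinct, uniformly chosen points;
- the triples $(\Theta(x_i),a_i,y_i)$ are independent draws from $\mu$;
- all remaining points have independent types.

We bound failure probabilities over this random instance. Averaging then gives a fixed instance.

**Lemma 2.** *Suppose that $y$ is a uniform sign and $a=by$, where $b$ is a sign of mean $1/2$. Suppose that the type has a designated public part, and that $b$ is independent of the pair consisting of $y$ and the public part. Let $\mathcal H$ contain $h^*$ with $\mathbb E[ah^*]=0$ and $\mathbb E[yh^*]\ge6\epsilon$. Then any output determined by the procedure's coins, the sample and the public parts of all points succeeds with probability $o(1)$.*

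*Proof.* Let $\hat h$ be the output, and put $\psi(\Theta)=\mathbb E[(b-\frac12)y\mid\Theta]$. Then
$$\mathbb E[a\hat h]-\tfrac12\mathbb E[y\hat h]=\sum_x\mathcal D(x)\hat h(x)\psi(\Theta(x)).$$
Replacing $\mathcal D(x)$ by $1/N$ and dropping the sample points changes this by $o(1)$. Given the coins, sample and public parts, the remaining terms are independent, centered and of size $O(1/N)$. So the sum tends to zero in probability.

Since $\mathrm{OPT}\le\frac12-3\epsilon$, success requires $\mathbb E[y\hat h]\ge4\epsilon$ and $\mathbb E[a\hat h]\le\epsilon$. The sum would then be at most $-\epsilon$. ∎

The next lemma hides one classifier $g_*$ behind many *decoys*.

**Lemma 3.** *Condition on information that includes the sample and the procedure's coins, and suppose that the classifiers $g_*,g_1,\dots,g_M$ are then independent. Let $\mathcal H$ be the union of their orbits under a permutation group $\Gamma$. Break ties by a fixed order on the names $(j,\pi)$, with the orbit of $g_*$ last. Suppose that, for all weightings $w$, all $\xi\in\mathbb R$ and all $\pi\in\Gamma$,*
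$$\frac1M\sum_{j=1}^M\Pr[\mathrm{Acc}_w(g_j)\ge\xi]\ge M^{-1/4}\Pr[\mathrm{Acc}_w(\pi\circ g_*)\ge\xi]^2.\tag{5}$$
*If $M$ is large enough in terms of $|\Gamma|$, then with probability at least $0.99$ the first $T=\lfloor M^{1/10}\rfloor$ answers equal those of the learner for the decoy orbits alone.*

*Proof.* Put $p=M^{-1/4}$. Let $\xi(w)$ be the largest $\xi$ such that $\Pr[\mathrm{Acc}_w(\pi\circ g_*)\ge\xi]\ge p$ for some $\pi$. These variables have finite range, so $\xi(w)$ exists and each exceeds it with probability less than $p$.

Run the procedure with the learner for the decoy orbits. Its queries are independent of $g_*$. Except with probability $T|\Gamma|p$, no member of the orbit of $g_*$ exceeds $\xi(w)$ on any query $w$.

Now fix a list of fewer than $T$ decoy names, and give the procedure those classifiers as answers. Its next query $w$ is independent of all unnamed decoys. By (5), their probabilities of reaching $\xi(w)$ sum to at least $M^{3/4}p^2-T=M^{1/4}-T$. The probability that none reaches it is at most $\exp(T-M^{1/4})$. There are at most $(M|\Gamma|)^T$ lists.

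Consequently, a decoy is optimal on every query, except with probability
$$T|\Gamma|M^{-1/4}+\exp\big(T\log(M|\Gamma|)+T-M^{1/4}\big).$$
This tends to zero as $M\to\infty$. ∎

## E Proof of Theorem 3

Throughout, $\kappa=8\epsilon$, the sign $b$ has mean $1/2$, and $a=by$. We use
$$\mathbb E[2-b]=3/2,\qquad\mathbb E[b(2-b)]=0.\tag{6}$$

### Part (a)

We arrange the classifiers in $T+1$ levels. Each call exposes at most one new level, and the accurate fair classifier is in the last one.

**Distribution.** Let $\Lambda=\log(1/\gamma)-2$ and $T=\lfloor\Lambda/(2000\kappa^2)\rfloor$. For small enough $c$, we have $\Lambda\ge1$, $5\kappa\le0.4$ and $T\ge\max\{1,c\log(1/\gamma)/\epsilon^2\}$. Define
$$\alpha_r=\kappa(5-r/T)\quad(1\le r\le T),\qquad\alpha_{T+1}=\kappa(2-b).$$

Let $y$ and $\rho$ be uniform signs, with $y,\rho,b$ independent. Start from $S_0=0$. For $r=1,\dots,T+1$, call the point *active at $r$* if $|S_{r-1}|\le\Lambda$. If it is active, draw a fresh sign $\omega_r$ with mean $\alpha_ry$. Otherwise put $\omega_r=0$. Set
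$$S_r=S_{r-1}+\omega_r\log\frac{1+\alpha_r}{1-\alpha_r}.$$
An inactive point stays inactive. The type is $(b,\rho,\omega_1,\dots,\omega_{T+1})$, and its public part is $(\rho,\omega_1,\dots,\omega_T)$.

Each step has size at most $\min\{1,15\kappa\}$. By Bayes' rule, the log-odds of $y$ given the type are $S_{T+1}$. Since $|S_{T+1}|\le\Lambda+1$, each label has conditional probability at least $1/(1+e^{\Lambda+1})\ge\gamma$.

The variable $yS_T$ is the sum of a drift in $[0,75\kappa^2T]\subseteq[0,\Lambda/2]$ and a martingale of variance at most $225\kappa^2T$. By Chebyshev's inequality, a point is inactive at $T+1$ with probability at most $900\kappa^2T/\Lambda^2\le1/2$. This event is independent of $b$.

**Class.** Level $r$ has four base classifiers,
$$g_r^{\sigma,\sigma'}=\sigma\omega_r+\sigma'\rho\,\mathbf 1[\omega_r=0],\qquad\sigma,\sigma'\in\{\pm1\}.$$
Put $\lambda=\kappa/(2T)$ and $m=\lceil2\lambda^{-2}\log(40T^2)\rceil$. Let $\mathcal H_r$ consist of all classifiers obtained from these four by flipping at most $(T+1-r)m$ points. Let $\mathcal H=\bigcup_{r\le T+1}\mathcal H_r$. Ties are broken in favor of lower levels, and then by a fixed order on the signs and flipped sets.

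The class is closed under negation. A shattered set of size $D$ satisfies $2^D\le4(T+1)\sum_{q\le Tm}\binom Dq$. So the VC dimension is $O(Tm)$, which is polynomial as claimed.

By (6), the classifier $h^*=g_{T+1}^{+,+}$ has $\mathbb E[ah^*]=0$ and $\mathbb E[yh^*]\ge3\kappa/4=6\epsilon$.

**One level per call.** Consider a modified interaction in which call $r$ is answered from $\mathcal H_1\cup\dots\cup\mathcal H_r$. We show that, with probability at least $0.9$, all $T$ answers are also optimal in $\mathcal H$.

Before call $r$, condition on the coins, the sample, the values $\omega_1,\dots,\omega_{r-1}$ at all points, and the value of $\rho$ at points inactive at $r$. This determines the earlier answers, and hence the query $w$. Sort the sample so that $w_1\ge\dots\ge w_n$, and put $w_{n+1}=0$.

Fix a base classifier $g=g_{r'}^{\sigma,\sigma'}$ with $r'>r$, and compare it with $f=g_r^{+,\sigma'}$. They agree at points inactive at $r$. At active sample points, the pairs $(f(x_i),g(x_i))$ are conditionally independent, with
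$$\mathbb E[y_if(x_i)]=\alpha_r,\qquad\mathbb E[y_ig(x_i)]\le\alpha_{r'}\le\alpha_r-2\lambda.$$
Here we used that $\rho$ is still uniform at these points.

Let $\tilde f$ be $f$ with its errors corrected on the first $m$ active sample points, or on all of them if there are fewer. List the differences
$$D_i=\mathbf 1[\tilde f(x_i)\ne y_i]-\mathbf 1[g(x_i)\ne y_i]$$
over the active sample points, in order. They are independent, lie in $[-1,1]$, and have means at most $-\lambda$. Their partial sums $W_q$ are non-positive for $q\le m$. By Hoeffding's lemma, $\exp(\lambda W_q+\lambda^2q/2)$ is a supermartingale. The maximal inequality gives
$$\Pr[W_q>0\text{ for some }q]\le e^{-\lambda^2m/2}\le\frac1{40T^2}.$$

Let $e_h(q)$ count the errors of $h$ on the first $q$ sample points. Outside the event above, $e_{\tilde f}(q)\le e_g(q)$ for all $q$. The least total weight of errors attainable from $h$ with at most $F$ flips is
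$$\sum_{q=1}^n(w_q-w_{q+1})\,(e_h(q)-F)_+,$$
because it is optimal to correct the $F$ heaviest errors.

Take $F=(T+1-r')m$. The best such modification of $\tilde f$ is at least as accurate as every such modification of $g$. It lies in $\mathcal H_r$, because $F+m\le(T+1-r)m$.

There are at most $4T^2$ pairs $(r,g)$. By a union bound and the tie-breaking rule, the real and modified interactions agree with probability at least $0.9$. The modified interaction uses only public parts. Lemma 2 therefore bounds the success probability by $0.1+o(1)$. ∎

### Part (b)

Let $M=2^{d-1}-1$, and let $u$ be a uniform sign independent of $b$. Given $(u,b)$, draw independent signs $g_1,\dots,g_M,g_*$, where each $g_j$ has mean $3\kappa u$ and $g_*$ has mean $\kappa(2-b)u$. The type consists of all these variables, and its public part is $(u,g_1,\dots,g_M)$. Obtain $y$ by flipping $u$ independently with probability $\gamma$.

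The class $\mathcal H=\{\pm g_1,\dots,\pm g_M,\pm g_*\}$ has VC dimension at most $d$, and both assumptions hold. By (6),
$$\mathbb E[ag_*]=0,\qquad\mathbb E[yg_*]=\tfrac32(1-2\gamma)\kappa\ge6\epsilon.$$

Condition on the coins, the sample, and the values of $u$ and $b$ at all points. By Markov's inequality, with probability at least $0.99$ at most $100\gamma n$ sample labels were flipped. Assume this, and write $\alpha=3\kappa$.

Let $P$ be the law of $(y_ig_j(x_i))_{i\le n}$ for a decoy. Its coordinates are independent signs, with mean $-\alpha$ at flipped labels and mean $\alpha$ elsewhere. Let $Q$ be the product law with all means equal to $\alpha$. Then
$$\mathbb E_P\Big[\Big(\frac{dQ}{dP}\Big)^2\Big]\le\Big(1+\frac{4\alpha^2}{1-\alpha^2}\Big)^{100\gamma n}\le e^{500\alpha^2\gamma n}\le M^{1/4},$$
since $n\le cd/(\gamma\epsilon^2)$ and $c$ is small. By Cauchy–Schwarz, $P(E)\ge M^{-1/4}Q(E)^2$ for every event $E$.

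The law $Q$ stochastically dominates the laws of both $(y_ig_*(x_i))_i$ and $(-y_ig_*(x_i))_i$. Weighted accuracy is increasing in each coordinate, because the weights are non-negative. This proves (5).

Since $d\ge1/c$, for small enough $c$ the number $M$ is large enough for Lemma 3, and $2^{cd}\le M^{1/10}$. Except with probability $0.02$, the interaction agrees with one that uses only decoys. Lemma 2 bounds the success probability by $0.02+o(1)$. ∎

## F Proof of Theorem 4

**A matrix that the symmetry does not detect.** We first find a non-zero $k\times k$ matrix $E$, with zero row and column sums, such that
$$\sum_lE_{l,\pi(l)}\le0\quad\text{for all }\pi\in\Gamma.\tag{7}$$

If $\Gamma$ is not transitive, let $v$ be the indicator of one orbit minus its mean. Then $E=-vv^\top$ works, since each sum in (7) equals $-\|v\|^2$.

If $\Gamma$ is transitive, let $A$ be the adjacency matrix of one of its orbits on ordered pairs of distinct labels. This matrix has constant row and column sums, and it commutes with every permutation matrix $P$ from $\Gamma$. It does not act as a scalar on $\mathbf 1^\perp$. Otherwise its off-diagonal entries would all be equal, and $\Gamma$ would be 2-transitive.

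Only scalars commute with every linear map on $\mathbf 1^\perp$. So some matrix $Z$ with zero row and column sums has $E=AZ-ZA\ne0$. This $E$ has zero row and column sums, and
$$\mathrm{tr}(PE)=\mathrm{tr}(PAZ)-\mathrm{tr}(APZ)=0,$$
which proves (7).

In either case, scale $E$ so that $|E_{lj}|\le1/(2k)$.

**The instance.** Let $y$ be uniform, and let $\Pr[g_*=j\mid y=l]=1/k+E_{lj}$. For each $\pi\in\Gamma$, (7) provides a probability vector $q^\pi$ with
$$q^\pi_l\ge1/k+E_{l,\pi^{-1}(l)}=\Pr[\pi(g_*)=l\mid y=l]\quad\text{for all }l.$$

Let $M$ be the largest multiple of $|\Gamma|$ with $k|\Gamma|(M+1)\le2^d$. For each $\pi$, take $M/|\Gamma|$ decoys with law $q^\pi$, independent of everything else. The type is $(g_*,g_1,\dots,g_M)$, and $\mathcal H$ is the union of the orbits of these classifiers. Then $|\mathcal B|\le2^d$. Since the columns of $E$ sum to zero, label $l$ has conditional probability $1/k+E_{l,g_*}\ge1/(2k)$ given the type.

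Condition on the sample and the coins. The correctness vector of a decoy with law $q^\pi$ stochastically dominates that of $\pi\circ g_*$. So (5) holds once $M^{1/4}\ge|\Gamma|$. By Lemma 3, for small $c$, the first $2^{cd}+1$ answers all come from decoy orbits with probability at least $0.99$.

**The re-labeling.** Let $t_{ij}=1/k+E_{y_i,j}$ and $\epsilon_0=\frac1{5k}\sum_{l,j}E_{lj}^2$. The expected value of $\mathrm{Acc}_t(g_*)$ is $1/k+5\epsilon_0$. For every member of a decoy orbit it is $1/k$. By Hoeffding's inequality, $n\ge d/c$ and a union bound, all these values are within $\epsilon_0$ of their expectations with probability at least $0.99$.

Suppose that the procedure found weights satisfying (2) with $\epsilon=c\le\epsilon_0$. One more call would return a classifier with $\mathrm{Acc}_t\ge1/k+2\epsilon_0$, which cannot belong to a decoy orbit. Hence the procedure achieves (2) with probability at most $0.02+o(1)$. ∎

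## G Proof of Theorem 5

*Part (a).* Run multiplicative weights on experts $0,1,\dots,n$ for $T=\lceil2\log(n+1)/(\theta\epsilon)^2\rceil$ rounds. Given the distribution $p^r$, put $w^r_i=1+np^r_i/\theta$ and $h_r=\mathsf L(w^r)$. Expert $0$ has loss $0$, and expert $i\ge1$ has loss $y_ih_r(x_i)$. With $f=\frac1T\sum_rh_r$, Fact 2 gives
$$\frac1T\sum_r\langle w^ry,h_r\rangle\le\langle y,f\rangle+\frac1\theta\min\Big\{0,\min_iy_if(x_i)\Big\}+\epsilon.$$

If all margins $y_if(x_i)$ are at least $-\theta$, the right side is at most $\nu_\theta+\epsilon$. Otherwise it is at most $\epsilon$, and $\nu_\theta\ge0$ because $0\in\mathrm{conv}(\mathcal H)$. So the round with the smallest value gives a weighting $w$, with all entries at least $1$, such that $\langle wy,h\rangle\le\nu_\theta+\epsilon$ for all $h\in\mathcal H$.

Given $s$, let $h_+=\mathsf L(w+sy)$ and $h_-=\mathsf L(w-sy)$. For any $h\in\mathcal H$, compare $h_+$ with $h$ and $h_-$ with $-h$. Adding the two optimality inequalities gives
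$$\begin{aligned}
\langle s,h_+\rangle+\langle s,-h_-\rangle&\ge2\langle s,h\rangle-\langle wy,h_+\rangle-\langle wy,h_-\rangle\\
&\ge2\big(\langle s,h\rangle-\nu_\theta-\epsilon\big).
\end{aligned}$$
Return the better of $h_+$ and $-h_-$.

*Part (b).* Let $f$ attain $\nu_0$, so that $y_if(x_i)=|f(x_i)|$ for all $i$. Choose signs $s$ with $\max_h\langle s,h\rangle\le\mathrm{Rad}$. Define $g(x_i)=s_i|f(x_i)|$, and let $g=0$ elsewhere. For every weighting $w$,
$$\langle wy,\pm g\rangle\le\frac1n\sum_iw_i|f(x_i)|=\langle wy,f\rangle\le\max_{h\in\mathcal H}\langle wy,h\rangle.$$
So every answer of $\mathsf L$ remains optimal when $\pm g$ is added to the class. Finally, $\langle s,g\rangle=\langle y,f\rangle=\nu_0$, which proves the claim. ∎
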